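\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,hmargin=1in,vmargin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\eqdf}{\triangleq}
\newcommand{\load}{\text{\textit{load}}}
\newcommand{\alive}{\text{\textit{Alive}}}
\newcommand{\near}{\text{\textit{Near}}}
\newcommand{\flex}{\text{\textup{\textsc{flex}}}}
\newcommand{\opt}{\text{\textup{\textsc{opt}}}}
\newcommand{\auction}{\textup{\textsc{Auction}}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Foresight in Place of Rerouting: offline routing of virtual circuits over an unbounded horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a network with $m$ edges, an online algorithm that reroutes each virtual circuit $O(\log m)$ times can compete with an optimum that splits and reroutes circuits at will. We ask whether knowledge of the future can replace the rerouting, and show that it can. Given unit-demand requests with all their arrival and departure times, we compute one fixed path per request so that the load at every time step $t$ is $O(\log m)\cdot(\flex_t+1/\cmin)$. Here $\flex_t$ is the optimal splittable load of step $t$ and $\cmin$ is the smallest capacity. The factor is independent of the number of requests and of their durations. It is tight even if each request may be rerouted a bounded number of times. The same primal-dual method, with nonmonotone prices, gives an $O(\log m/\log\log m)$-approximation of the minimum peak load without rerouting.
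\end{abstract}

\section{Introduction}

A virtual circuit occupies a path in a network from its arrival until its departure. If circuits never depart, then the maximum load can be kept within a factor $O(\log m)$ of the optimum online, where $m$ is the number of edges~\cite{AAF}. If they depart at unknown times, then the competitive ratio is polynomial~\cite{ABK}. Awerbuch, Azar, Plotkin and Waarts~\cite{AAPW} restored the logarithmic ratio by rerouting each circuit $O(\log m)$ times. Even and Medina~\cite{EM} gave a primal-dual analysis of that algorithm against a very strong benchmark: an optimum that splits circuits among paths and is \emph{totally flexible}, meaning that it chooses a new routing in every time step.

Against this benchmark, rerouting might be needed for two reasons. The algorithm does not know the future. In addition, it might be that \emph{no} choice of fixed paths is good, even in hindsight, although each time step on its own is easy to route. This leads to our question. If every time step can be routed within the capacities, what load can be achieved offline with no rerouting at all?

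Standard tools give $O(\log (mN))$, where $N$ is the number of events. One bisects the time axis recursively, lets each request copy the optimal routing of the first bisection point in its lifetime, and applies randomized rounding~\cite{RT}. Similarly, randomized rounding approximates the best fixed paths within a factor $O(\log(mN)/\log\log(mN))$. However, the network is fixed while $N$ is unbounded, and the guarantee of~\cite{AAPW,EM} does not deteriorate with $N$. The local lemma does not directly remove the dependence on $N$, because a long request takes part in arbitrarily many constraints.

Earlier work with known durations has a similar dependence on time. Azar et al.~\cite{AKP} gave an online algorithm for temporary tasks on $m$ machines with ratio $O(\log (mT))$, where $T$ is the ratio between the longest and the shortest duration. Armon et al.~\cite{AAER} showed that a dependence on $T$ is inherent in such online bounds. Offline approximation schemes are known for a fixed number of machines~\cite{AAER,Hwang}. Offline solutions are also compared with a momentary optimum in dynamic edge orientation~\cite{BF,HW,DG}. There every request has two options, and the goal is to make few changes per update. For routing in general networks, we know of no earlier polylogarithmic bound in terms of $m$ alone, for either benchmark.

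We remove the dependence on time from both bounds. For unit demands, a deterministic polynomial-time offline algorithm finds fixed paths with load $O(\log m)$ whenever all capacities are at least one and every step can be routed within them (Theorem~\ref{thm:flex}). In fact, the load at each step is bounded in terms of the optimum of that same step, and the result extends to $\ell_q$ norms with the factor $9q$. The logarithm is necessary even with splitting and with any bounded number of reroutes per request (Theorem~\ref{thm:lower}). We also round splittable fixed allocations with a loss of $O(\log m/\log\log m)$, provided that no single request exceeds the target load on an edge (Theorem~\ref{thm:round}). This gives an approximation algorithm with the same ratio as randomized rounding achieves for a single time step. For the peak load, these bounds improve on the standard ones once $N$ is superpolynomial in $m$.

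The algorithm routes the requests one at a time on lightest paths, with weights taken from greedy $\ell_q$ load balancing~\cite{AAG,Car} or adapted from pessimistic estimators~\cite{Rag}. The main new ingredient is the order of the requests. It guarantees that the requests that can influence a time step cost at most eight times the budget of the requests alive at that step. For unit costs, such an order amounts to a linear bound on the weak $2$-coloring number of interval graphs, which is known (see~\cite{DHH}). Our costs are not uniform, and they depend on the order itself. We therefore construct the order by raising dual variables at a uniform rate, in the manner of~\cite{GW}.

\section{Problem Definition}
\subsection{Offline Routing of Virtual Circuits}

We use the model of~\cite{EM}, except that the whole input is given in advance. The network $G=(V,E)$ is directed or undirected. Edge $e$ has a rational capacity $c_e\geq 1$, and $\cmin\eqdf\min_e c_e$. Let $m\eqdf\max\{|E|,4\}$. The symbol $\log$ denotes the binary logarithm.

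Request $k$ has unit demand, a source $s_k$, a destination $d_k\neq s_k$, an arrival time $a_k$, and a departure time $b_k>a_k$. One event, an arrival or a departure, occurs in each of the time steps $1,\ldots,N$. The set $\Gamma_k$ of simple paths from $s_k$ to $d_k$ is assumed to be nonempty. The \emph{lifetime} of request $k$ and the set of requests alive at step $t$ are
\[
I_k\eqdf\{a_k+1,\ldots,b_k\},\qquad \alive_t\eqdf\{k \mid t\in I_k\}\:.
\]
We say that $k$ \emph{contains} $t$ if $t\in I_k$, and that $j$ \emph{meets} $k$ if $I_j\cap I_k\neq\emptyset$.

A \emph{fixed allocation} $A$ assigns one path $p_k\in\Gamma_k$ to every request. Its loads are
\[
\load_t(e,A)\eqdf\frac{|\{k\in\alive_t \mid e\in p_k\}|}{c_e},\qquad
\load_t(A)\eqdf\max_{e}\load_t(e,A),
\]
and $\load(A)\eqdf\max_t\load_t(A)$. Let $\opt$ denote the minimum load of a fixed allocation.

\subsection{Splitting and Rerouting}

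A \emph{flow} for request $k$ is a probability distribution $f_k$ on $\Gamma_k$. We write $f_k(e)\eqdf\sum_{p\ni e}f_k(p)$. A \emph{routing} of step $t$ consists of a flow for every $k\in\alive_t$. It puts load $\frac1{c_e}\sum_{k\in\alive_t}f_k(e)$ on edge $e$. Let $\flex_t$ denote the minimum, over all routings of step $t$, of the maximum load of an edge. This is the load at step $t$ of the totally flexible splittable optimum. The input is \emph{feasible} if $\flex_t\leq1$ for all $t$.

A \emph{splittable allocation} specifies a routing of every step, and its load is the maximum over all edges and steps. It \emph{reroutes} request $k$ whenever the flow of $k$ differs between two consecutive steps of $I_k$. It is \emph{fixed} if it never reroutes.

\section{The Offline Algorithm \auction}\label{sec:alg}

The algorithm works in \emph{rounds}, and routes one request in each round. The order of the rounds is unrelated to the order of the time steps. A request is \emph{open} until it is routed. The state of the algorithm has three parts.
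\begin{enumerate}
\item A set $C$ of time steps, called \emph{centers}. Centers are never removed.
\item A \emph{budget} $z_k$ for every request $k$. Budgets never decrease.
\item A \emph{weight} $w_k(e)\geq0$ for every open request $k$ and every edge $e$. The weights are determined by a \emph{pricing rule}, and they may rise or fall between rounds.
\end{enumerate}
In each round, every center nominates up to two open requests as \emph{bidders}. Each bidder is quoted a price, which is the weight of its lightest path. The budgets of all bidders are raised by the same amount until one of them can pay its price, and that bidder is routed. The details are in Algorithm~\ref{alg:auction}.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\STATE $C\leftarrow\emptyset$. For every request $k$, mark $k$ as open and set $z_k\leftarrow0$.
\WHILE{some request is open}
\STATE \label{l:centers} As long as some step $t$ is contained in an open request, but no open request contains both $t$ and a center, add such a step to $C$.
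\STATE \label{l:bidders} For each center $\gamma$, consider the open requests that contain $\gamma$, if there are any. The first of them to arrive and the last of them to depart are the \emph{bidders of} $\gamma$.
\STATE \label{l:quote} Quote to every bidder $k$ the price $\pi_k\leftarrow\min_{p\in\Gamma_k}\sum_{e\in p}w_k(e)$.
\STATE \label{l:raise} $\Delta\leftarrow\max\{0,\ \min_{\text{bidders }k}(\pi_k-z_k)\}$. For every bidder $k$, set $z_k\leftarrow z_k+\Delta$.
\STATE \label{l:route} Choose a bidder $k$ with $z_k\geq\pi_k$, and route it on a path $p_k$ of weight $\pi_k$.
\STATE Update the weights according to the pricing rule.
\ENDWHILE
\end{algorithmic}
\caption{\auction. Each iteration of the loop is a round.}\label{alg:auction}
\end{algorithm}

Our first pricing rule is the \emph{$q$-norm rule}, where $q\geq1$ is an integer. Let $\ell_{e,\tau}$ be the load that the requests routed so far put on edge $e$ at step $\tau$. The rule is
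\begin{equation}\label{eq:normrule}
w_k(e)\eqdf\Bigl(h_{k,e}+\frac1{c_e}\Bigr)^q-h_{k,e}^q\:,\qquad\text{where } h_{k,e}\eqdf\max_{\tau\in I_k}\ell_{e,\tau}\:.
\end{equation}
A second rule is given in Section~\ref{sec:round}.

\section{Primal-Dual Analysis of \auction}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:flex}
Let $A$ be the fixed allocation computed by \auction\ with the $q$-norm rule. The running time is polynomial in $q$ and the input size, and the following hold for every step $t$.
\begin{enumerate}
\item Let $f$ be any routing of step $t$, and let $F_e\eqdf\frac1{c_e}\bigl\lceil\sum_{k\in\alive_t}f_k(e)\bigr\rceil$. Then
\[
\|\load_t(\cdot,A)\|_q\leq 9q\cdot\|F\|_q\:.
\]
\item If $q=\lceil\log m\rceil$, then $\load_t(A)\leq18\lceil\log m\rceil\cdot(\flex_t+1/\cmin)$. In particular, $\load(A)\leq36\lceil\log m\rceil$ for every feasible input.
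\end{enumerate}
\end{theorem}

If $f$ does not split requests, then $F$ is exactly its load vector. The term $1/\cmin$ is thus needed only for the comparison with splittable routings. There it cannot be dropped, as is shown by a single request that has many disjoint paths.

We bound the budgets by weak duality in Section~\ref{sec:dual}, and prove the key property of the order in Section~\ref{sec:near}. Both parts hold for every pricing rule. They are combined in Section~\ref{sec:proofflex}.

\subsection{Weak Duality}\label{sec:dual}

\paragraph{Notation.}
From now on, $z_k$ denotes the final budget of request $k$, and
\[
Z_t\eqdf\sum_{k\in\alive_t}z_k\:.
\]
For $e\in p_k$, let $\delta_{k,e}$ be the value of $w_k(e)$ in the round in which $k$ is routed. For $e\notin p_k$, let $\delta_{k,e}\eqdf0$. Thus $\sum_e\delta_{k,e}$ is the price that $k$ pays. Among the rounds in which $k$ is a bidder, fix one in which its price is highest, and call it the \emph{peak round} of $k$. Let $\bar w_k$ be the weights used for that quote.

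\begin{lemma}\label{lem:dual}
Every request $k$ satisfies $\sum_e\delta_{k,e}\leq z_k$. Moreover, every routing $f$ of step $t$ satisfies
\[
Z_t\leq\sum_{e\in E}\ \sum_{k\in\alive_t}f_k(e)\,\bar w_k(e)\:.
\]
\end{lemma}
\begin{proof}
The first claim is the condition in Line~\ref{l:route}. If Line~\ref{l:raise} increases a budget, then the new budget is at most the current price. Hence $z_k$ is at most the highest price quoted to $k$. That is, $z_k\leq\sum_{e\in p}\bar w_k(e)$ for all $p\in\Gamma_k$. Multiply by $f_k(p)$, and sum over $p\in\Gamma_k$ and $k\in\alive_t$.
\end{proof}

\subsection{Bounding the Cost of Nearby Requests}\label{sec:near}

The price of a request in $\alive_t$ depends on previously routed requests that meet it, and these need not be alive at step $t$. Define
\[
\near_t\eqdf\{i\mid \text{$i$ meets some $j\in\alive_t$ and is routed no later than $j$}\}\:.
\]
The next lemma charges the cost of all these requests to $\alive_t$.

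\begin{lemma}\label{lem:near}
For every step $t$,
\[
\sum_{i\in\near_t}\ \sum_{e\in E}\delta_{i,e}\leq8Z_t\:.
\]
\end{lemma}

Before proving it, we collect the properties of the bidders.

\begin{lemma}\label{lem:bidders}
\auction\ has the following properties.
\begin{enumerate}[(a)]
\item A bidder remains a bidder until it is routed.
\item In a round in which $\alive_t$ includes an open request, it includes at least one and at most four bidders.
\item In every round, at most eight bidders meet an open request of $\alive_t$.
\item If $i$ meets $j$ and is routed before $j$, then $i$ contains the first or the last step of $I_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Centers are never removed, and the set of open requests only shrinks. This gives~(a). Together with the condition in Line~\ref{l:centers}, it also shows that \emph{no open request contains two centers}.

For~(b), note that after Line~\ref{l:centers} some open request contains both $t$ and a center $\gamma$. If $t\geq\gamma$, then the bidder of $\gamma$ that departs last contains $t$. Otherwise, the bidder of $\gamma$ that arrives first contains $t$. On the other hand, a bidder that contains $t$ also contains all the steps between $t$ and its center. Its center is therefore the last center $\leq t$ or the first center $>t$. These two centers have at most four bidders.

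For~(c), suppose that there are at least three centers $\leq t$, and let $\gamma$ be the second to last of them. An open request in $\alive_t$ lies entirely after $\gamma$, since otherwise it would contain two centers. For the same reason, a bidder of a center earlier than $\gamma$ lies entirely before $\gamma$. The same argument applies to the centers $>t$. Hence the bidders counted in~(c) belong to the last two centers $\leq t$ or to the first two centers $>t$.

For~(d), suppose that $i$ contains neither end of $I_j$. Then $j$ arrives before $i$ and departs after $i$. In the round in which $i$ is routed, $j$ is open and contains the center of $i$. This contradicts the choice of $i$ in Line~\ref{l:bidders}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
By Lemma~\ref{lem:dual}, it suffices to show that $\sum_{i\in\near_t}z_i\leq8Z_t$. We compare the two sides round by round. Consider a round in which some request of $\near_t$ is a bidder. Every such bidder $i$ meets a request $j\in\alive_t$ that is routed no earlier than $i$, so $j$ is still open. By Lemma~\ref{lem:bidders}(c) there are at most eight such bidders, and the total budget of $\near_t$ grows by at most $8\Delta$. By Lemma~\ref{lem:bidders}(b), the total budget of $\alive_t$ grows by at least $\Delta$.
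\end{proof}

\subsection{Proof of Theorem~\ref{thm:flex}}\label{sec:proofflex}

\begin{proof}[Proof of Theorem~\ref{thm:flex}]
We repeatedly use the fact that, for $v\geq0$, the function $x\mapsto(x+v)^q-x^q$ is nondecreasing on $x\geq0$.

Routing request $i$ increases $\ell_{e,\tau}^q$ by at most $\delta_{i,e}$ if $\tau\in I_i$, and leaves it unchanged otherwise. Hence, throughout the algorithm,
\begin{equation}\label{eq:telescope}
\ell_{e,\tau}^q\leq\sum_{\text{routed } i\in\alive_\tau}\delta_{i,e}\:.
\end{equation}
Fix a step $t$. Summing~\eqref{eq:telescope} over the edges at the end of the algorithm, and using Lemma~\ref{lem:dual}, we get
\begin{equation}\label{eq:loadZ}
\|\load_t(\cdot,A)\|_q^q\leq Z_t\:.
\end{equation}

Define $H_e\eqdf\bigl(\sum_{i\in\near_t}\delta_{i,e}\bigr)^{1/q}$. Lemma~\ref{lem:near} states that $\|H\|_q^q\leq8Z_t$. While a request $k\in\alive_t$ is open, every routed request that meets it belongs to $\near_t$. By~\eqref{eq:telescope}, $h_{k,e}\leq H_e$ during this period. Therefore
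\[
\bar w_k(e)\leq(H_e+1/c_e)^q-H_e^q\qquad\text{for all }k\in\alive_t\:.
\]
It follows that
\begin{align*}
Z_t&\leq\sum_e c_eF_e\cdot\bigl((H_e+1/c_e)^q-H_e^q\bigr)\\
&\leq\sum_e\bigl((H_e+F_e)^q-H_e^q\bigr)\\
&\leq(\|H\|_q+\|F\|_q)^q-\|H\|_q^q\\
&\leq\bigl((8Z_t)^{1/q}+\|F\|_q\bigr)^q-8Z_t\:.
\end{align*}
The first line is Lemma~\ref{lem:dual}. For the second, recall that $c_eF_e$ is an integer, and go from $H_e$ to $H_e+F_e$ in $c_eF_e$ increments of $1/c_e$. The third is the triangle inequality. The fourth uses $\|H\|_q^q\leq8Z_t$.

Rearranging gives $(9^{1/q}-8^{1/q})\,Z_t^{1/q}\leq\|F\|_q$. The derivative of $x^{1/q}$ on $[8,9]$ is at least $1/(9q)$, so $Z_t^{1/q}\leq9q\|F\|_q$. With~\eqref{eq:loadZ}, this proves Part~1.

For Part~2, let $f$ attain $\flex_t$. Then $\|F\|_q\leq m^{1/q}\|F\|_\infty\leq2(\flex_t+1/\cmin)$, and $\load_t(A)$ is at most the $q$-norm of the load vector.

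Finally, there is one round per request, and a round requires one shortest path computation per bidder. All the numbers are integer combinations of the values $c_e^{-q}$ and have polynomial length.
\end{proof}

\section{Rounding with Nonmonotone Prices}\label{sec:round}

When the benchmark does not reroute either, a better factor is possible.

\begin{theorem}\label{thm:round}
Suppose we are given a fixed splittable allocation $f$ with load at most $L$, where $L\geq1/\cmin$. Then a fixed allocation with load $O(L\cdot\log m/\log\log m)$ can be computed deterministically in polynomial time.
\end{theorem}

In directed graphs this matches the integrality gap for a single time step~\cite{LRS}. The pricing rule now uses an exponential function with a large base. To offset its growth, each routed request discounts the edges that its flow uses. The discount is also applied at certain steps outside the lifetime of the request.

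\subsection{The Discount Rule}

Set
\[
g\eqdf\bigl\lceil(\log m)^{1/3}\bigr\rceil,\qquad \eps\eqdf\frac1g,\qquad \lambda\eqdf\frac{g}{144}\:.
\]
Define the \emph{size} and the \emph{mass} of request $k$ on edge $e$ by
\[
u_{k,e}\eqdf\begin{cases}1/(Lc_e)&\text{if }f_k(e)\leq\eps,\\0&\text{otherwise,}\end{cases}
\qquad\qquad \mu_{k,e}\eqdf u_{k,e}\,f_k(e)\:.
\]
For a set $S$ of requests, let $\mu_e(S)\eqdf\sum_{k\in S}\mu_{k,e}$. The assumptions on $L$ give
\begin{equation}\label{eq:mass}
u_{k,e}\leq1,\qquad\mu_{k,e}\leq\eps,\qquad\mu_e(\alive_t)\leq1\ \text{ for all $t$}\:.
\end{equation}

The rule keeps a variable $x_{e,\tau}$, initially $1$, for every edge $e$ and step $\tau$. The weights are
\[
w_k(e)\eqdf\lambda\,u_{k,e}\cdot\max_{\tau\in I_k}x_{e,\tau}\:.
\]
After request $k$ is routed, and so is no longer open, two updates are performed.
\begin{enumerate}
\item \emph{Raise.} For every $e\in p_k$ and $\tau\in I_k$, multiply $x_{e,\tau}$ by $1+\lambda u_{k,e}$.
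\item \emph{Discount.} For every $e\in E$ and $\tau\in D_{k,e}$, divide $x_{e,\tau}$ by $1+g^2\mu_{k,e}$, where
\[
D_{k,e}\eqdf\bigl\{\tau \bigm| \mu_e(\{j\in\alive_\tau\mid \text{$j$ is open and meets $k$}\})\geq\eps\bigr\}\:.
\]
\end{enumerate}

\paragraph{Shares.}
We regard $x_{e,\tau}$ as a sum of \emph{shares}. Share $0$ is the initial value $1$, and we set $\delta_{0,e}\eqdf1$ (no request has index $0$). Share $i$ is the amount added by the raise of request $i$. It is at most $\delta_{i,e}$, and it is zero if $\tau\notin I_i$ or if $i$ is still open. A discount divides all the shares of $x_{e,\tau}$ by the same factor. Thus a share never grows after it is created.

\subsection{Bounding the Discounts and the Prices}

The first lemma shows that no variable is discounted too much.

\begin{lemma}\label{lem:discount}
For every edge $e$ and step $t$, we have $\mu_e(\{k\mid t\in D_{k,e}\})\leq2g$.
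\end{lemma}
\begin{proof}
For a request $j$, let $B_j$ be the set of requests that meet $j$ and are routed before $j$. By Lemma~\ref{lem:bidders}(d), $B_j\subseteq\alive_{a_j+1}\cup\alive_{b_j}$, so $\mu_e(B_j)\leq2$. By the definition of $D_{k,e}$,
\[
\eps\sum_{k:\,t\in D_{k,e}}\mu_{k,e}
\ \leq\ \sum_k\mu_{k,e}\sum_{j\in\alive_t:\,k\in B_j}\mu_{j,e}
\ =\ \sum_{j\in\alive_t}\mu_{j,e}\,\mu_e(B_j)\ \leq\ 2\:.\qedhere
\]
\end{proof}

The second lemma shows that the discounts suffice. The reason is that each share is strongly discounted before all but an $O(\eps)$ mass of $\alive_t$ gets to see it.

\begin{lemma}\label{lem:exposure}
Let $y_{j,e}$ be the value of $\max_{\tau\in I_j}x_{e,\tau}$ when $j$ is quoted its price in its peak round. For every edge $e$ and step $t$,
\[
\sum_{j\in\alive_t}\mu_{j,e}\,y_{j,e}\leq9\eps\cdot\Bigl(1+\sum_{i\in\near_t}\delta_{i,e}\Bigr)\:.
\]
\end{lemma}
\begin{proof}
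For $j\in\alive_t$, let $y^i_j$ be the maximum over $\tau\in I_j$ of share $i$ of $x_{e,\tau}$, taken at the same moment as $y_{j,e}$. Then $y_{j,e}\leq\sum_iy_j^i$ and $y_j^i\leq\delta_{i,e}$. If $i\neq0$ and $y_j^i>0$, then $i$ meets $j$ and is routed before $j$, so $i\in\near_t$. It therefore suffices to fix $i\in\near_t\cup\{0\}$ and prove that
\begin{equation}\label{eq:share}
\sum_{j\in S}\mu_{j,e}\,y_j^i\leq9\eps\,\delta_{i,e}\:,
\end{equation}
where $S$ is the set of requests in $\alive_t$ that are routed after $i$. For $i=0$ we take $S=\alive_t$.

If $\mu_e(S)<\eps$, then~\eqref{eq:share} is immediate. Otherwise, list $S$ in the order of routing, and let $P$ be the shortest prefix with $\mu_e(P)\geq\eps$. By~\eqref{eq:mass}, $\mu_e(P)\leq2\eps$. Let $\rho$ be the round in which the last request of $P$ is routed, and define
\[
Q\eqdf S\setminus P,\qquad J\eqdf\{\tau\mid\mu_e(Q\cap\alive_\tau)\geq\eps\}\:.
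\]
We cover $Q$ by three sets.

Let $Q_1$ consist of the requests of $Q$ that are bidders in some round up to and including $\rho$. By Lemma~\ref{lem:bidders}(a), all of them are bidders in round $\rho$. By Lemma~\ref{lem:bidders}(b) there are at most four of them, so $\mu_e(Q_1)\leq4\eps$.

Let $Q_2$ consist of the requests $j\in Q$ with $I_j\not\subseteq J$. Such a request contains $t$. It therefore contains the first step $\geq t$ outside $J$ or the last step $\leq t$ outside $J$. At each of these two steps, the alive requests of $Q$ have mass less than $\eps$. Hence $\mu_e(Q_2)\leq2\eps$.

Let $Q_3\eqdf Q\setminus(Q_1\cup Q_2)$. Just after a request $k\in P$ is routed, all the requests of $Q$ are open, and they meet $k$ at step $t$. Hence $J\subseteq D_{k,e}$. Share $i$ is created before any request of $P$ is routed. By the end of round $\rho$, it has therefore been divided, at every step of $J$, by at least
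\[
\prod_{k\in P}(1+g^2\mu_{k,e})\geq g^2\mu_e(P)\geq g\:.
\]
Every $j\in Q_3$ has $I_j\subseteq J$, and its peak round is later than $\rho$. Thus $y_j^i\leq\eps\,\delta_{i,e}$. Also, $\mu_e(Q_3)\leq1$.

The contributions of $P$, $Q_1$, $Q_2$ and $Q_3$ add up to at most $(2+4+2+1)\eps\,\delta_{i,e}$, which proves~\eqref{eq:share}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:round}}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $A$ be the output of \auction\ with the discount rule, and fix a step $t$. We have $f_j(e)\bar w_j(e)=\lambda\,\mu_{j,e}\,y_{j,e}$. Applying Lemmas~\ref{lem:dual}, \ref{lem:exposure} and~\ref{lem:near}, in this order, gives
\[
Z_t\leq\lambda\sum_e\sum_{j\in\alive_t}\mu_{j,e}\,y_{j,e}
\leq9\eps\lambda\Bigl(m+\sum_{i\in\near_t}\sum_e\delta_{i,e}\Bigr)
\leq\frac{m+8Z_t}{16}\:.
\]
Hence $Z_t\leq m/8$.

Now fix an edge $e$. Summing the shares shows that the final value of $x_{e,t}$ satisfies
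\[
x_{e,t}\leq1+\sum_{i\in\alive_t}\delta_{i,e}\leq1+Z_t\leq m\:.
\]
Let $U$ be the sum of $u_{k,e}$ over the requests $k\in\alive_t$ with $e\in p_k$. Since $1+\lambda u\geq(1+\lambda)^u$ for $u\in[0,1]$, the raises multiply $x_{e,t}$ by at least $(1+\lambda)^U$ in total. By Lemma~\ref{lem:discount}, the discounts divide it by at most $\exp(g^2\cdot2g)$ in total. Therefore
\[
U\leq\frac{\ln m+2g^3}{\ln(1+g/144)}=O\Bigl(\frac{\log m}{\log\log m}\Bigr)\:.
\]
The requests with $f_k(e)\leq\eps$ contribute $LU$ to $\load_t(e,A)$. At most $gLc_e$ requests of $\alive_t$ have $f_k(e)>\eps$, and they contribute at most $gL$ however they are routed. Thus $\load_t(e,A)\leq L(U+g)$, which is the claimed bound.

Each $x_{e,\tau}$ is a product of distinct members of a polynomially long list of rational factors, one raise factor and one discount factor per request and edge. All weights and budgets therefore have polynomial length, and the running time is polynomial.
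\end{proof}

\begin{coro}\label{cor:approx}
A fixed allocation with load $O(\log m/\log\log m)\cdot\opt$ can be computed deterministically in polynomial time.
\end{coro}
\begin{proof}
For each capacity value $c$, delete the edges with capacity less than $c$. Skip this value if some request is left without a path. Compute a fixed splittable allocation of minimum load $L_c$ by linear programming and flow decomposition. Apply Theorem~\ref{thm:round} with $L=\max\{L_c,1/c\}$, keeping the original value of $m$; the proof only needs $m$ to be an upper bound on the number of edges. Return the best allocation found. If $c$ is the smallest capacity that an optimal fixed allocation uses, then $L\leq\opt$.
\end{proof}

\begin{rem}
In directed graphs the ratio of Corollary~\ref{cor:approx} is optimal up to a constant factor, unless $\mathrm{NP}$ has randomized algorithms with running time $n^{O(\log\log n)}$. This hardness holds already when all the requests are alive together~\cite{CGKT}.
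\end{rem}

\section{A Matching Lower Bound}

We show that the logarithm in Theorem~\ref{thm:flex} cannot be reduced by splitting or by bounded rerouting. The construction follows the halving adversaries for online load balancing~\cite{ANR,AAF}, on the diamond graphs of~\cite{IW}. Departures allow a single input to try every choice of the adversary in turn. A related traversal of a tree is used in~\cite[Appendix~C]{KLS}.

\begin{theorem}\label{thm:lower}
For all integers $h\geq1$ and $R\geq0$, there is a feasible input on an undirected series-parallel graph with $m=4^h$ unit-capacity edges that has the following property. Every splittable allocation that reroutes each request at most $R$ times has load at least $\frac14\log m$.
\end{theorem}
\begin{proof}
The graph $G_0$ is a single edge, whose ends are its \emph{terminals}. The graph $G_i$ is obtained from a cycle $(\alpha,u,\beta,v)$ by replacing each of its four edges with a copy of $G_{i-1}$, called a \emph{child}. The terminals of $G_i$ are $\alpha$ and $\beta$. The network is $G_h$, and the copies of $G_i$ in its construction are the \emph{blocks} of level $i$. By induction, such a block has $4^i$ edges. Inside the block, its terminals are at distance $2^i$ and are joined by $2^i$ edge-disjoint paths. Only its terminals are incident to edges outside it.

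We define a sequence of events $\sigma(B)$ for each block $B$. At level $0$, a request between the terminals arrives and then departs. At level $i\geq1$, the sequence has three parts.
\begin{enumerate}
\item The \emph{requests of $B$} arrive. These are $2^{i-1}$ requests from $u$ to $v$.
\item The sequence $\sigma(B_1)\sigma(B_2)\sigma(B_3)\sigma(B_4)$ of the four children is repeated $R2^{i-1}+1$ times, with new requests each time.
\item The requests of $B$ depart.
\end{enumerate}
The input is $\sigma(G_h)$.

At any step, the alive requests belong to a chain of nested blocks. Route the requests of a block of positive level on edge-disjoint paths, either in the two children at $\alpha$ or in the two children at $\beta$. Choose a side that avoids the next block of the chain. Route a request of level $0$ on its own edge. All these paths are edge-disjoint, so the input is feasible.

Fix an allocation with at most $R$ reroutes per request. We claim that for $i=h,\ldots,0$ there are a block $B$ of level $i$ and an occurrence of $\sigma(B)$ with the following property. During this occurrence, the requests of the blocks strictly containing $B$ keep the same flows, and they put an average load of at least $(h-i)/2$ on the edges of $B$. The claim is trivial for $i=h$, and the case $i=0$ proves the theorem.

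Assume the claim for some $i\geq1$. The requests of $B$ are rerouted at most $R2^{i-1}$ times altogether, so they keep the same flows throughout one of the repetitions. A path from $u$ to $v$ must cross a child at $u$ and a child at $v$ from terminal to terminal, even if it leaves $B$ in between. It therefore uses at least $2^i$ edges of $B$. The requests of $B$ thus add at least $2^{i-1}\cdot2^i/4^i=1/2$ to the average load of $B$. The children partition the edges of $B$ into equal parts, so one of them has average load at least $(h-i+1)/2$. Its occurrence in the chosen repetition proves the claim for $i-1$.
\end{proof}

\begin{rem}
Replacing each edge by two opposite arcs gives a directed example, and at most halves the load in the lower bound.
\end{rem}

\section{Discussion}

On feasible inputs, the worst-case load of the best fixed allocation is $\Theta(\log m)$. This is the load that the online algorithm of~\cite{AAPW,EM} obtains with rerouting. In the worst case, then, rerouting is needed only to make up for not knowing the future. Moreover, an algorithm that has both foresight and rerouting does no better, as long as the number of reroutes per request is bounded by a function of the network. The benchmark of~\cite{EM} relaxes a fixed allocation in two ways. Flexibility can gain a factor $\Theta(\log m)$, and splitting can gain a factor $\Theta(\log m/\log\log m)$, for target loads of at least $1/\cmin$. Theorem~\ref{thm:flex} shows that the two factors do not multiply.

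The averaging lemma of~\cite{EM} pairs arrivals with departures in the order of time. Lemma~\ref{lem:near} has a similar role here: it accounts for requests that affect the prices at a step without being alive at that step. Its proof makes no assumption on how prices change, which is why it also supports the discount rule.

Two questions remain open. For a single time step, randomized rounding loses only a constant factor once $L\cdot\cmin\geq\log m$. Theorem~\ref{thm:round} does not give this, and we do not know whether it holds over an unbounded horizon. Also, \auction\ reads the entire input, and we do not know how much lookahead is needed for load $O(\log m)$.

\end{document}
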